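\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{FedMeet: An Exponential Gap between Skip Aggregation and Averaging with Many Clients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Statistical heterogeneity makes federated learning expensive in communication. Most remedies change the local training and keep a server that averages. FedSkip instead lets the server shuffle the local models among the clients, but its analysis does not show that this saves any rounds. We prove that shuffling can reduce the number of rounds exponentially. Our method, FedMeet, keeps the two server operations of FedSkip and changes what clients do with the vectors they receive. For arbitrarily heterogeneous least squares in dimension $d$ with condition number $\kappa$, it needs only polylogarithmically many rounds of model-sized messages, provided that $K=\widetilde\Omega(d^2(d+\kappa))$ clients join every round and keep a few vectors between rounds. In contrast, when $d=\widetilde\Omega(\kappa^2)$, every protocol whose server sees only the sum of such messages needs $\Omega(\sqrt\kappa)$ rounds in the worst case, for every $K\ge2$. The upper bound extends to regularized logistic regression, with an extra factor linear in the product of the feature norm and the solution norm. A second method solves least squares in $\widetilde O(\kappa^{1/3})$ rounds with only $K=d$ clients.
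\end{abstract}

\section{Introduction}
Federated learning~\cite{fedavg} trains one model on data that stay with many clients. When these data are not identically distributed, local training pulls the model in conflicting directions and more communication is needed. FedProx~\cite{fedprox}, SCAFFOLD~\cite{scaffold}, MOON~\cite{moon}, FedNova~\cite{fednova} and FedDyn~\cite{feddyn} correct the local updates in different ways. They all communicate in the same way: the clients upload a few vectors, and the server uses their sum.

Fan \emph{et al.}~\cite{fedskip} changed this common step. In most rounds of their method, FedSkip, the server forwards the uploaded models to the clients in a random order. They report clear empirical gains. Their convergence bound, however, grows with the number of skipped aggregations. This leaves a basic question open: \emph{can a server that blindly shuffles achieve something that no method built on averaging can?}

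We answer it affirmatively for convex problems with many clients, full participation and model-sized messages. Let $d$ be the dimension, $\kappa$ the condition number and $K$ the number of clients.
\begin{itemize}
\item With $K=\widetilde\Omega(d^2(d+\kappa))$, our method FedMeet solves least squares in polylogarithmically many rounds (Theorem~\ref{thm:meet}). The clients need not be similar, and each stores a constant number of vectors besides its data. The theorem also covers strongly convex losses with a stable Hessian, at a cost linear in the stability constant.
\item With fewer clients, a variant called FedRelay solves least squares in $\widetilde O(\kappa^{1/3}(1+d/K)^{1/3})$ rounds (Theorem~\ref{thm:relay}).
\item If $d=\widetilde\Omega(\kappa^2)$, averaging needs $\Omega(\sqrt\kappa)$ rounds for every $K\ge2$, whatever the clients compute (Theorem~\ref{thm:lower}). For $d$ and $K$ polynomial in $\kappa$, this gives a gap of $\log^3\kappa$ against $\sqrt\kappa$.
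\end{itemize}
These results concern the server of FedSkip with new client procedures. They are not rates for FedSkip with local SGD.

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:method} gives the communication model, the motivation and the methods. Section~\ref{sec:theory} states the guarantees, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Related Work}\label{sec:related}
\subsection{Communication under Statistical Heterogeneity}
Accelerated gradient descent and ProxSkip~\cite{proxskip} take $\widetilde O(\sqrt\kappa)$ rounds. Better guarantees are known when the local Hessians are close to one another~\cite{disco,patel}. Newton-type methods such as FedNL~\cite{fednl} and FedNS~\cite{fedns} reduce the dependence on $\kappa$ by having the server assemble and invert an approximate Hessian. Our server only sums or forwards messages, and no machine in FedMeet holds the preconditioner.

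Arjevani and Shamir~\cite{as} proved that $\Omega(\sqrt\kappa)$ rounds are necessary under a linear-span assumption, and gave a one-round bound without it. Lower bounds for randomized algorithms are known in the matrix--vector query model~\cite{dem}. Our methods fall outside the span assumption, so a fair comparison needs a communication lower bound without it. We include a short one. It combines the alternating chain of~\cite{as} with the pointer-chasing argument of Nisan and Wigderson~\cite{nw}.

\subsection{Moving Models between Clients}
The closest works are FedSkip~\cite{fedskip} and daisy-chaining~\cite{daisy}, which permute models between aggregations, and sequential federated learning~\cite{sfl}. To our knowledge, random permutations have not been shown to beat $\sqrt\kappa$ rounds under arbitrary heterogeneity.

We use several classical ideas: rumor spreading~\cite{frieze}, gossip averaging~\cite{kempe}, rendezvous by random replication~\cite{quorum}, and parallel matrix inversion by Newton's iteration~\cite{panreif}. Parallel algorithms can be simulated on a fixed network by routing messages to chosen destinations~\cite{ghaffari}, which a blind shuffle does not offer. Following the regularization path with approximate Newton steps is taken from~\cite{mbr}. FedRelay builds on the relation between averaged noisy iterates and the inverse Hessian~\cite{pj}.

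\section{FedMeet}\label{sec:method}
\subsection{Preliminary}
Client $k\in\{1,\dots,K\}$ knows its index and a loss $F_k:\mathbb R^d\to\mathbb R$. The goal is the minimizer $w^\star$ of $F=\frac1K\sum_kF_k$. In each round, every client uploads one message, which may be blank. There are two kinds of rounds.
\begin{itemize}
\item In an \emph{averaging round}, everyone receives the sum of the uploads.
\item In a \emph{skip round}, the server draws a fresh uniform permutation $\pi$ and gives the message of client $k$ to client $\pi(k)$. The permutation is never announced.
\end{itemize}
Clients may keep state between rounds. The problem constants $L,\mu,D,M$ and the logarithmic factor $\ell$ are defined in Section~\ref{sec:assumption}. We describe the methods after rescaling to $L=D=1$.

\subsection{Motivation}
On a quadratic loss, local gradient descent is an affine map $\mathcal T_k$. For any models $x_1,\dots,x_K$ with mean $\bar x$,
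\[
\E\,\frac1K\sum_k\mathcal T_{\pi(k)}(x_k)=\frac1K\sum_k\mathcal T_k(\bar x).
\]
Thus shuffling and averaging move the mean model in the same way in expectation. What shuffling adds is that $K$ different vectors survive the round. Together they can store a preconditioner.

To compute one, we would like to take $d$ separate averages at once, one for each column. We label the vectors of column $i$ with the \emph{color} $i$. There are two obstacles. First, a vector meets another of its color with probability only $O(1/d)$. We therefore keep just the pairs that do meet, and copy them until they fill the population again. Second, the number of meetings of a color is quadratic in its abundance, so small imbalances grow quickly. But the $d$ abundances fit into one model-sized message, and averaging rounds can restore the balance.

\subsection{The Proposed Approach}
\subsubsection{Averaging within colors}
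A \emph{token} is a pair $(i,x)$ of a color $i\le d$ and a vector $x\in\mathbb R^d$. Tokens are kept in two \emph{layers}, and a client holds at most one token of each layer. The tokens of one color in one layer form a \emph{pool}. Put
\begin{equation}\label{eq:params}
N=\Big\lfloor\frac K{8d}\Big\rfloor,\qquad n=\Big\lfloor\frac{N^2}{2K}\Big\rfloor,\qquad J=\lceil50\ell\rceil .
\end{equation}
Each of the following operations acts on one layer.
\begin{itemize}
\item \textsc{Move}. Send all tokens away in one skip round.
\item \textsc{Trim}$(a)$. \textsc{Move}, then keep the $a$ tokens of each color that lie on the clients of lowest index. The $d$ cutoffs are found together by binary search, in $O(\log K)$ averaging rounds with $d$ counters.
\item \textsc{Grow}. Repeat the following $J$ times, then \textsc{Trim}$(N)$. Count the colors in an averaging round. In a skip round, send a copy of each token whose pool is smaller than $N$. Empty clients adopt what they receive.
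\item \textsc{Meet}. \textsc{Move}, then send a copy of every token in a skip round. A client that holds $(i,x)$ and receives $(i,x')$ keeps $(i,(x+x')/2)$. All other tokens are deleted.
\item \textsc{ColorAvg}. Repeat \textsc{Grow} followed by \textsc{Meet} $J$ times, then \textsc{Trim}$(1)$.
\end{itemize}

\subsubsection{Framework}
Let $F_\lambda(w)=F(w)+\frac\lambda2\|w\|^2$. Algorithm~\ref{alg:meet} lowers $\lambda$ geometrically. It maintains a public model $w$ near the minimizer of $F_\lambda$. It also maintains a matrix $V=[v_1,\dots,v_d]$, stored as one token per column, with $V^\top AV\approx I$ for $A=\nabla^2F_\lambda(w)$.

After each decrease of $\lambda$, gradient steps preconditioned by $VV^\top$ correct $w$. A \emph{refresh} then corrects $V$ by approximating the Newton--Schulz step
\begin{equation}\label{eq:ns}
V\leftarrow\tfrac12V(3I-V^\top AV).
\end{equation}
The first call to \textsc{ColorAvg} estimates $AV$ from local Hessian--vector products. The second estimates the right side of \eqref{eq:ns} from random pairs of columns.

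\begin{algorithm}[t]
\caption{FedMeet (for $L=D=1$)}\label{alg:meet}
\textbf{Input}: the accuracy $\eps$ and the constants $\mu$, $M$, $\ell$.
\begin{algorithmic}[1]
\STATE $\theta\leftarrow1/(100(1+M))$, $\lambda\leftarrow1/\theta$, $w\leftarrow0$.
\STATE client $i\le d$ puts $(i,v_i)$ with $v_i=\lambda^{-1/2}e_i$ in layer 1.
\WHILE{$\lambda>\eps\mu/2$}
\STATE $\lambda\leftarrow\lambda/(1+\theta)$.
\FOR{$j=1,\dots,J$}
\STATE $g\leftarrow\nabla F_\lambda(w)$, by one averaging round.
\STATE $w\leftarrow w-\sum_i\ip{v_i,g}v_i$, by one averaging round.
\ENDFOR
\STATE \textsc{Grow} and then \textsc{Move} layer 1.\label{ln:first}
\STATE each client $k$ that holds some $(i,v_i)$ puts $(i,A_kv_i)$ in layer 2, where $A_k=\nabla^2F_k(w)+\lambda I$.\label{ln:hess}
\STATE \textsc{ColorAvg} layer 2 to get tokens $(i,h_i)$.
\STATE \textsc{Grow} layer 2 and \textsc{Move} layer 1.\label{ln:move}
\STATE each client that holds both $(l,v_l)$ and $(i,h_i)$ creates $\big(i,\frac d2(3\cdot\mathbf 1_{l=i}-\ip{v_l,h_i})v_l\big)$. These tokens become layer 1, and all older tokens are deleted.\label{ln:pair}
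\STATE \textsc{ColorAvg} layer 1 to get the new tokens $(i,v_i)$.\label{ln:last}
\ENDWHILE
\RETURN $w$
\end{algorithmic}
\end{algorithm}

\subsubsection{A variant for fewer clients}
FedRelay applies to quadratic losses with Hessians $H_k$. Given a skip period $\Delta$, let
\begin{equation}\label{eq:relayA}
A_k=\tfrac12(H_k+I/\Delta),\qquad B_k=I-A_k .
\end{equation}
In one \emph{pass}, each of the first $\lfloor K/2\rfloor$ clients launches a \emph{probe} $y_0\sim\mathcal N(0,I)$, which travels for $\Delta$ skip rounds. The client $k$ that receives it in round $t$ takes the noisy gradient step
\begin{equation}\label{eq:probe}
y_t=B_ky_{t-1}+(I-B_k^2)^{1/2}\xi_t
\end{equation}
with a fresh $\xi_t\sim\mathcal N(0,I)$. The probe carries its running sum, and its last holder stores $z=\sum_{t=1}^\Delta y_t$. Several passes produce $z_1,\dots,z_m$, which define
\[
P=\frac1{m\Delta}\sum_{j=1}^mz_jz_j^\top .
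\]
One averaging round applies $P$ to a public vector. FedRelay then runs the heavy-ball method~\cite{polyak} with the preconditioner $P$.

\section{Theoretical Analysis}\label{sec:theory}
\subsection{Notation and Assumptions}\label{sec:assumption}
We write $\|\cdot\|$ for the Euclidean and spectral norms.

\begin{assumption}[Smoothness and convexity]\label{asm:convex}
Each $F_k$ is twice continuously differentiable, with $0\preceq\nabla^2F_k\preceq LI$ and $\|\nabla F_k(0)\|\le G$. The average $F$ is $\mu$-strongly convex, and $\|w^\star\|\le D$.
\end{assumption}

\begin{assumption}[Stable Hessian]\label{asm:stable}
For all $u$ and $w$, we have $\nabla^2F(u)\preceq e^{M\|u-w\|}\nabla^2F(w)$.
\end{assumption}

Least squares has $M=0$. For $\ell_2$-regularized logistic regression, $M$ can be taken to be the largest feature norm~\cite{bach}.

Let $\kappa=L/\mu$. Let $\chi\ge1$ be any number such that $\nabla^2F_k(w)\preceq\chi\nabla^2F(w)$ for all $k$ and $w$. This is not a further assumption, since $\chi=\kappa$ always works. For $0<\eps\le1/2$, an \emph{$\eps$-solution} is a point within distance $\eps D$ of $w^\star$. Finally,
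\[
\ell=\log\Big(\frac{Kd\kappa}{\eps}\,(2+MD)\Big(2+\frac G{LD}\Big)\Big),
\]
and $\widetilde O$ and $\widetilde\Omega$ hide powers of $\ell$.

\subsection{Convergence Analysis}
\begin{theorem}\label{thm:meet}
There is an absolute constant $C_0$ with the following property. Let Assumptions~\ref{asm:convex} and~\ref{asm:stable} hold, and let
\begin{equation}\label{eq:K}
K\ge C_0\,d^2(d+\chi)\,\ell^5 .
\end{equation}
Then, with probability at least $1-1/K$, FedMeet finds an $\eps$-solution in
\[
O\big((1+MD)\,\ell^3\big)
\]
rounds with messages of $O(d\ell)$ bits. With another factor $O(\ell)$ in the number of rounds, the same holds using skip rounds only.
\end{theorem}

The heterogeneity $\chi$ enters only through the required number of clients. The next result needs no condition like \eqref{eq:K}.

\begin{theorem}\label{thm:relay}
Let Assumption~\ref{asm:convex} hold with quadratic losses, and let $K\ge2$. With probability at least $0.9$, an $\eps$-solution can be found in
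\[
\widetilde O\big(\kappa^{1/3}(1+d/K)^{1/3}\big)
\]
averaging and skip rounds with messages of $O(d\ell)$ bits. The protocol is FedRelay, except in two extreme parameter ranges where averaging alone attains the bound.
\end{theorem}

For the comparison, we define an \emph{averaging protocol with $B$-bit uploads} generously. The uploads lie in an abelian group of size at most $2^B$, and the server learns only their sum. It may send each client any function of what it has learned, and it produces the output. Computation, memory and shared randomness are unrestricted. This includes the finite-precision versions of~\cite{fedavg,fedprox,scaffold,moon,fednova,feddyn,proxskip}, with or without client sampling.

\begin{theorem}\label{thm:lower}
Let $K\ge2$, $\kappa\ge6$ and $1\le B\le(d/(100\kappa))^2$. Consider an averaging protocol with $B$-bit uploads and at most $\sqrt\kappa/80$ rounds. There is a least-squares instance that satisfies Assumption~\ref{asm:convex} with $G=LD$ and $\chi=3$, on which the protocol outputs a $\frac12$-solution with probability at most $\frac12$.

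If $KB\le(d/(100\kappa))^2$, the same holds even when the server reads every upload.
\end{theorem}

Substituting polynomial values of $d$ and $K$ gives the separation.

\begin{corollary}
Let $\kappa$ be a large integer. Consider least squares with $d=\kappa^3$, $G=LD$ and $\eps=\frac12$, messages of $O(d\log\kappa)$ bits, and success probability $0.9$. Averaging protocols need $\Omega(\sqrt\kappa)$ rounds for every $K\ge2$. With skip rounds, $\widetilde O(\kappa^{1/3})$ rounds suffice for $K=d$, and $O(\log^3\kappa)$ rounds suffice for $K=\kappa^{13}$.
\end{corollary}

\subsection{Complexity Analysis}
Table~\ref{tab:rounds} collects the bounds. In both methods, the server does the same work per round as in FedSkip. A FedMeet client computes at most one gradient or Hessian--vector product per round, and stores $O(d)$ numbers besides its data. A FedRelay client also generates the noise in \eqref{eq:probe}, and stores one vector per pass.

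A large number of clients cannot be avoided. By the last part of Theorem~\ref{thm:lower}, no server improves the order $\sqrt\kappa$ with model-sized messages unless $K$ is at least $d/\kappa^2$, up to logarithmic factors. We do not claim that the thresholds in Theorems~\ref{thm:meet} and~\ref{thm:relay} are optimal.

\begin{table}[t]
\centering
\caption{Rounds for least squares with $\widetilde O(d)$-bit messages. The lower bound assumes $d=\widetilde\Omega(\kappa^2)$.}\label{tab:rounds}
\begin{tabular}{lll}
\toprule
Method & Clients & Rounds\\
\midrule
Any averaging protocol & any $K\ge2$ & $\Omega(\sqrt\kappa)$\\
FedRelay & $K\ge d$ & $\widetilde O(\kappa^{1/3})$\\
FedMeet & $K=\widetilde\Omega(d^2(d+\chi))$ & $O(\ell^3)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}
With polynomially many clients, the blind shuffle of FedSkip solves heterogeneous least squares in polylogarithmically many rounds. In high dimension, averaging needs polynomially many. The gain comes from keeping many different vectors in circulation, so that the clients jointly compute a preconditioner. The results are theoretical, and \eqref{eq:K} is far beyond practical client counts for large models. It remains open whether polylogarithmically many rounds are possible with $K$ nearly linear in $d$ and polynomial in $\kappa$, and whether a similar gain exists for nonconvex losses.

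\section*{Appendix}
\subsection{Additional notations}
Replacing $F_k(w)$ by $F_k(Dw)/(LD^2)$ gives $L=D=1$ and $\mu=1/\kappa$, and replaces $M$ by $MD$. We use this scaling throughout. An event is \emph{negligible} if its probability is at most $e^{-10\ell}$. Constants in $O(\cdot)$ are absolute and do not depend on $C_0$.

We use the matrix Freedman inequality~\cite{tropp}. Let $Z_j$ be symmetric $p\times p$ martingale differences with $\|Z_j\|\le r$. The probability that both $\|\sum_jZ_j\|\ge t$ and $\|\sum_j\E_{j-1}Z_j^2\|\le v$ is at most
\begin{equation}\label{eq:freedman}
2p\exp\Big(-\frac{t^2/2}{v+rt/3}\Big).
\end{equation}

Given a $d\times d$ matrix $\Phi$, which is used only in the analysis, we associate with a token $(i,x)$ the matrix
\[
Y=\begin{pmatrix}0&\Phi xe_i^\top\\ e_i(\Phi x)^\top&0\end{pmatrix}.
\]
Then $\|Y\|=\|\Phi x\|$, and $Y^2$ is block diagonal with blocks $\Phi x(\Phi x)^\top$ and $\|\Phi x\|^2e_ie_i^\top$. For a function $f$ of a token, let $[f]$ be the sum over colors of the average of $f$ over the pool. If column $i$ of $\bar X$ is the mean of pool $i$, the upper right block of $[Y]$ is $\Phi\bar X$. Put
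\[
\rho=2(d+\chi),\qquad\eta=\sqrt{\rho\ell/n}.
\]
Under \eqref{eq:K} with $C_0$ large, $n\ge K/(200d^2)$, and so
\begin{equation}\label{eq:eta}
\eta\le20\,C_0^{-1/2}\ell^{-2}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:meet}}
We first state three lemmas, which are proved in the next subsection. The last two assume \eqref{eq:K} with $C_0$ large.

\begin{lemma}[Sampling without replacement]\label{lem:sample}
From each of several finite populations of size at least two, independently draw a uniform ordered sample without replacement. Let $x_j$ be the item in slot $j$, where $j$ runs over all slots of all samples. Let $f_j$ take values in the symmetric matrices of a common order at most $2d$, with $\|f_j\|\le r$ and $\|\sum_j\E f_j(x_j)^2\|\le v$. Outside a negligible event,
\[
\Big\|\sum_j\big(f_j(x_j)-\E f_j(x_j)\big)\Big\|=O(\sqrt{v\ell}+r\ell).
\]
\end{lemma}

\begin{lemma}[Averaging within colors]\label{lem:color}
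Suppose all pools have sizes in $[n,N]$, every token has $\|Y\|\le\rho$, and $\|[Y^2]\|\le\rho$. Outside $O(d\ell^2)$ negligible events, \textsc{ColorAvg} returns the columns of a matrix $\hat X$ with $\|\Phi(\hat X-\bar X)\|\le1/200$.
\end{lemma}

\begin{lemma}[One refresh]\label{lem:refresh}
Let $A=\nabla^2F_\lambda(w)$ and $\|V^\top AV-I\|\le1/5$. Outside $O(d\ell^2)$ negligible events, lines~\ref{ln:first}--\ref{ln:last} produce $V'$ with $\|V'^\top AV'-I\|\le1/10$.
\end{lemma}

We show that each iteration of the outer loop starts with
\begin{equation}\label{eq:inv}
\|\nabla F_\lambda(w)\|\le\theta\lambda,\qquad\|V^\top\nabla^2F_\lambda(w)V-I\|\le\tfrac1{10}.
\end{equation}
This holds initially, because $\|\nabla F(0)\|\le1=\theta\lambda$ and $\|\nabla^2F(0)\|/\lambda\le\theta$.

Assume \eqref{eq:inv} and let $\lambda'=\lambda/(1+\theta)$. The minimizer of $F_\lambda$ has norm at most $\|w^\star\|\le1$, and it is within $\theta$ of $w$ by strong convexity. Hence $\|w\|\le1+\theta$ and
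\[
\|\nabla F_{\lambda'}(w)\|\le\theta\lambda+\theta\lambda'(1+\theta)\le3\theta\lambda'.
\]
Also, \eqref{eq:inv} gives $\|V\|^2\le1.1/\lambda$ and $\|V^{-1}\|^2\le(1+\lambda)/0.9$.

Let $\mathcal B$ be the ball of radius $5\theta$ around $w$. Since $5\theta M+\theta\le0.05$, Assumption~\ref{asm:stable} shows that on $\mathcal B$ the Hessian of $F_{\lambda'}$ lies between $e^{-0.05}\nabla^2F_\lambda(w)$ and $e^{0.05}\nabla^2F_\lambda(w)$. Therefore
\begin{equation}\label{eq:ball}
\|V^\top\nabla^2F_{\lambda'}(u)V-I\|\le\tfrac15\quad\text{for all }u\in\mathcal B.
\end{equation}

The inner iterates are $u_0=w$ and $u_{j+1}=u_j-Vr_j$, where $r_j=V^\top\nabla F_{\lambda'}(u_j)$. We have $r_{j+1}=(I-V^\top\bar HV)r_j$, where $\bar H$ is the mean Hessian of $F_{\lambda'}$ on the segment from $u_j$ to $u_{j+1}$. Suppose $\|r_i\|\le5^{-i}\|r_0\|$ for all $i\le j$. Then the path up to $u_{j+1}$ has length at most
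\[
\tfrac54\|V\|^2\cdot3\theta\lambda'\le4.2\,\theta,
\]
so it stays in $\mathcal B$, and \eqref{eq:ball} gives $\|r_{j+1}\|\le\|r_j\|/5$. By induction, and since $\lambda>\eps\mu/2$,
\[
\|\nabla F_{\lambda'}(u_J)\|\le5^{-J}\|V^{-1}\|\|V\|\cdot3\theta\lambda'\le\theta\lambda'/2 .
\]
By \eqref{eq:ball}, Lemma~\ref{lem:refresh} applies at $u_J$ and restores \eqref{eq:inv}.

At termination, $\|\nabla F(w)\|\le\theta\lambda+\lambda(1+\theta)\le\eps\mu$, so $w$ is an $\eps$-solution. There are $O((1+M)\ell)$ iterations, each of $O(\ell^2)$ rounds. We excluded $O((1+M)d\ell^3)$ negligible events. Their total probability is at most $1/(2K)$, because $Kd(1+M)\le e^\ell$ and $K\ge C_0$.

\emph{Finite precision.} On the good event, $\|V\|$, $\|V^{-1}\|$ and all transmitted numbers are at most $e^{O(\ell)}$ in magnitude. Round the uploads of the inner loop, and each token when it is first created, to a binary grid of width $e^{-C\ell}$. Midpoints in \textsc{Meet} are kept exactly, which costs $J$ more bits per coordinate. For a large constant $C$, rounding perturbs each $Y$, $u_j$ and $r_j$ by an arbitrarily high power of $e^{-\ell}$. The estimates above and in the proof of Lemma~\ref{lem:refresh} have room for such errors. So $O(d\ell)$ bits per message suffice.

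\emph{Removing the averaging rounds.} After scaling, the uploads $x_k$ of an averaging round are integer vectors with $O(\ell)$-bit entries. As in gossip averaging~\cite{kempe}, let each client repeatedly replace its vector by the midpoint of that vector and the one it receives in a skip round. This preserves the mean $\bar x$, and halves $\sum_k\|x_k-\bar x\|^2$ in expectation. After $O(\ell)$ rounds, Markov's inequality shows that, outside a negligible event, every client obtains the exact sum by rounding $K$ times its vector. These extra events also have total probability at most $1/(2K)$. \qed

\subsection{Proofs of Lemmas~\ref{lem:sample}--\ref{lem:refresh}}
\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Split the slots into three classes, each of which uses at most half of every population. The slots of one class again form uniform samples, so it suffices to treat one class. Reveal its slots one at a time.

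Consider a population of size $a$ with slots $1,\dots,b$, where $b\le a/2$. The Doob martingale of the sum has increment $g_j(x_j)-\E_{j-1}g_j(x_j)$ at slot $j$, where
\[
g_j=f_j-\frac1{a-j}\sum_{j<j'\le b}f_{j'} .
\]
Since $a-j\ge b$, we have $\|g_j\|\le2r$. Operator convexity of the square gives
\[
g_j^2\preceq2f_j^2+\frac2b\sum_{j'\le b}f_{j'}^2 .
\]
At least half of the population remains at every step. So the conditional mean of a positive semidefinite function is at most twice its population mean. The increments are thus at most $4r$ in norm, and the predictable variation is at most $8v$. Now apply \eqref{eq:freedman}.
\end{proof}

We record a consequence. Suppose that pools of fixed sizes at least $n$ are formed, and that each token is either fixed or a function of its own slot in Lemma~\ref{lem:sample}. Suppose that $\|Y\|\le\rho$ always and $\|\E[Y^2]\|\le2\rho$. Here $\E[f]$ is the expectation of the random matrix $[f]$. Outside two negligible events,
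\begin{equation}\label{eq:step}
\begin{aligned}
\|[Y]-\E[Y]\|&=O(\eta),\\
\|[Y^2]-\E[Y^2]\|&=O(\rho\eta).
\end{aligned}
\end{equation}
For the first bound, take $r=\rho/n$ and $v=2\rho/n$. For the second, take $r=\rho^2/n$ and $v=2\rho^3/n$, using $Y^4\preceq\rho^2Y^2$.

\begin{proof}[Proof of Lemma~\ref{lem:color}]
\emph{Pool sizes.} During \textsc{Grow}, no pool exceeds $2N$, so at most $K/4$ clients are occupied. Each copy is thus lost with probability at most $1/4$. By Markov's inequality, a pool smaller than $N$ grows by a factor of at least $3/2$ with conditional probability at least $1/2$. At most $\lceil\log_{3/2}K\rceil$ such successes are needed in $J$ trials. So any nonempty pool reaches size $N$ outside a negligible event.

After \textsc{Meet}, the size of a pool is hypergeometric with mean $N^2/K\ge2n$. The Chernoff bound holds without replacement~\cite{hoeffding}, so this size is less than $n$ with probability at most $e^{-n/4}$, which is negligible.

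\emph{Conditioning.} The \emph{color history} records which color, or blank, each client holds and receives in each round. Every decision in \textsc{ColorAvg} depends only on this history. Condition on a history in which none of the failures above occurs. In each skip round, the bijection from the senders of a color to its receivers is then uniform. These bijections are independent across colors and rounds.

Consequently, each pool undergoes $O(\ell^2)$ steps of three types, with fixed sizes.
\begin{enumerate}
\item A copying round appends a uniform sample of the pool.
\item \textsc{Trim}$(N)$ replaces the pool by a uniform sample.
\item \textsc{Meet} replaces it by the termwise midpoints of two independent uniform ordered samples.
\end{enumerate}
In the third type, the initial \textsc{Move} makes the held sample uniform. The second bijection makes the received sample uniform and independent of it.

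\emph{The means move little.} Types 1 and 2 preserve $[Y]$ and $[Y^2]$ in conditional expectation. In type 3, the new $[Y]$ is the mean of its values on the two samples. By operator convexity, the new $[Y^2]$ is at most the mean of its values on the two samples. All types preserve the bound $\|Y\|\le\rho$.

So, as long as $\|[Y^2]\|\le2\rho$, \eqref{eq:step} shows that one step changes $[Y]$ by $O(\eta)$ and raises $\|[Y^2]\|$ by $O(\rho\eta)$. By \eqref{eq:eta}, the totals over all steps are $O(C_0^{-1/2})$ and $O(\rho\,C_0^{-1/2})$. For large $C_0$, the bound $2\rho$ therefore persists, and $\Phi\bar X$ moves by at most $1/400$.

\emph{The pools contract.} Let $s^2$ be the variance of $\Phi x$ over a pool, so that initially $s^2\le\rho^2$. After a step of type 1 or 2, the average squared distance from the old mean has expectation $s^2$. After a step of type 3, it has expectation $s^2/2$. The new variance is at most this average.

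The final \textsc{Trim}$(1)$ picks a uniform token from each pool. Hence the expected squared Frobenius distance between $\Phi\hat X$ and the final value of $\Phi\bar X$ is at most $d\rho^22^{-J}\le K^32^{-J}$. By Markov's inequality, the distance is at most $1/400$ outside a negligible event.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:refresh}]
The two calls to \textsc{Grow} outside \textsc{ColorAvg} give $N$ identical copies of each token, by the argument on pool sizes above. Let $\Gamma=V^\top AV$ and $\Gamma_k=V^\top A_kV$. Since $0\preceq A_k\preceq\chi A$, we have $\|\Gamma_k\|\le1.2\chi$ and
\[
\frac1K\sum_k\Gamma_k^2\preceq1.2\chi\,\Gamma\preceq1.44\chi I .
\]

For line~\ref{ln:hess}, take $\Phi=V^\top$. The holders of the $dN$ tokens are a uniform ordered sample of the clients. A token of color $i$ at client $k$ yields $\Phi x=\Gamma_ke_i$. Thus $\|Y\|\le1.2\chi$ and $\E\,\Phi\bar X=\Gamma$. The two blocks of $\E[Y^2]$ are $\frac1K\sum_k\Gamma_k^2$ and its diagonal part. By \eqref{eq:step}, $\|\Phi\bar X-\Gamma\|=O(\eta)$ and Lemma~\ref{lem:color} applies. So $\hat\Gamma=V^\top[h_1,\dots,h_d]$ satisfies $\|\hat\Gamma-\Gamma\|\le0.01$.

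For line~\ref{ln:pair}, take $\Phi=V^{-1}$ and $T=(3I-\hat\Gamma)/2$, so that $\|T\|\le1.11$. Each new pool has a hypergeometric size with mean $dN^2/K\ge2n$. So all sizes lie in $[n,N]$ outside $d$ negligible events. Condition on the set of clients that receive a token in line~\ref{ln:move}. The tokens received by the holders of layer 2 are then a uniform ordered sample of layer 1, in which all colors are equally frequent.

A new token of color $i$ has $\Phi x=dT_{li}e_l$, with $l$ marginally uniform. Thus $\|Y\|\le1.11d$ and $\E\,\Phi\bar X=T$. The matrix $\E[Y^2]$ is diagonal, with entries $d\sum_iT_{li}^2$ and $d\sum_lT_{li}^2$, all at most $1.24d$. Again \eqref{eq:step} and Lemma~\ref{lem:color} give $\|V^{-1}V'-T\|\le0.01$.

Hence $V'=V(T_0+E)$, where $T_0=(3I-\Gamma)/2$ and $\|E\|\le0.015$. With $S=I-\Gamma$,
\[
T_0\Gamma T_0=I-\tfrac34S^2-\tfrac14S^3 ,
\]
which is within $0.032$ of $I$. Since $\|T_0\|\le1.1$ and $\|\Gamma\|\le1.2$,
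\[
\|V'^\top AV'-I\|\le0.032+2.64\|E\|+1.2\|E\|^2<0.08 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:relay}}
Here $A_k$ and $B_k$ are given by \eqref{eq:relayA}. Let $H$, $A$ and $B$ be the client averages of $H_k$, $A_k$ and $B_k$. Then $I/(2\Delta)\preceq A_k\preceq I$ and $A_k\preceq2\Delta A$. For a probe with route $k_1,\dots,k_\Delta$ and sum $z$, put $u=\Delta^{-1/2}A^{1/2}z$. The next two lemmas are proved in the following subsection.

\begin{lemma}[Covariance of a probe]\label{lem:cov}
If the $k_t$ are independent and $A/2\preceq\E A_{k_t}\preceq2A$ for all $t$, then $I/4\preceq\E\,uu^\top\preceq4I$.
\end{lemma}

\begin{lemma}[Length of a probe]\label{lem:len}
If the $k_t$ are independent and uniform, then $(\E\|u\|^{2p})^{1/p}\le C_1p^4d$ for all integers $p\ge1$, where $C_1$ is absolute.
\end{lemma}

Choose large constants $C_2$ and then $C_3$. Let $q=\lceil C_2d\ell^5/K\rceil$ and $\Delta^*=(\kappa/q^2)^{1/3}$. We prove the bound $O((\kappa q)^{1/3}\ell)$ on the number of rounds, which implies the theorem.

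If $\Delta^*<1$, then $\sqrt\kappa\le(\kappa q)^{1/3}$, and the heavy-ball method with $P=I$ suffices. If $\Delta^*>K/(C_3\ell)$, then $(\kappa q)^{1/3}=q\Delta^*=\Omega(d)$. It then suffices to average the $d$ columns of $H_k$ and the vectors $\nabla F_k(0)$, and to solve the resulting system. Otherwise, run FedRelay with $q$ passes and $\Delta=\lfloor\Delta^*\rfloor$, so that $m\ge C_2d\ell^5/3$.

\emph{The preconditioner.} Reveal the routes and noises of the probes one probe at a time. Given the earlier probes, the clients visited by probe $j$ are independent. The $t$-th is uniform on the set $S_{j,t}$ of clients not visited at step $t$ by an earlier probe of the same pass.

The set $S_{j,t}$ is marginally a uniform subset of size at least $K/2$. Apply Lemma~\ref{lem:sample} to the matrices $A^{-1/2}A_kA^{-1/2}/|S_{j,t}|$, with $r=v=4\Delta/K$. Outside a negligible event, the mean of $A_k$ over $S_{j,t}$ lies between $A/2$ and $2A$. By a union bound and Lemma~\ref{lem:cov}, with probability at least $0.99$,
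\begin{equation}\label{eq:condcov}
I/4\preceq\E_{j-1}u_ju_j^\top\preceq4I\quad\text{for all }j.
\end{equation}

Let $p=\lceil\log(10^4m)\rceil$ and $\Lambda=eC_1p^4d$. For large $C_2$, we have $m\ge2100\Lambda\log(200d)$. Put $X_j=u_ju_j^\top\mathbf 1\{\|u_j\|^2\le\Lambda\}$. Each route is marginally independent and uniform, so Lemma~\ref{lem:len} gives
\begin{gather*}
\Pr(X_j\ne u_ju_j^\top)\le e^{-p}\le10^{-4}/m,\\
\E\|u_ju_j^\top-X_j\|\le\Lambda e^{-p}\le10^{-4}.
\end{gather*}
So with probability at least $0.99$, no probe is truncated and $\frac1m\sum_j\E_{j-1}\|u_ju_j^\top-X_j\|\le1/16$.

Under \eqref{eq:condcov}, the differences $X_j-\E_{j-1}X_j$ have predictable variation at most $4\Lambda m$. By \eqref{eq:freedman}, the probability that \eqref{eq:condcov} holds and their sum has norm at least $m/16$ is at most $0.01$. Altogether, with probability at least $0.97$,
\[
\tfrac18A^{-1}\preceq P\preceq5A^{-1}.
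\]
The spectrum of $PH$ then lies in $[1/(4+4\kappa/\Delta),\,10]$.

\emph{The iteration.} Let $[a,b]$ be this interval widened by a factor of two at each end. The heavy-ball iteration is
\[
w_{t+1}=w_t-\alpha P\nabla F(w_t)+\gamma^2(w_t-w_{t-1}),
\]
with $w_{-1}=w_0=0$, $\alpha=4/(\sqrt b+\sqrt a)^2$ and $\gamma=(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$. The matrix $PH$ is self-adjoint in the inner product given by $H$. In each eigendirection, both characteristic roots of the recurrence have modulus $\gamma$. So a unit perturbation has size $O((t+1)\gamma^t)$ after $t$ steps.

Hence $O(\sqrt{1+\kappa/\Delta}\,\ell)$ steps suffice, each of two averaging rounds. Adding the $q\Delta$ skip rounds gives $O((\kappa q)^{1/3}\ell)$ rounds.

\emph{Finite precision.} The iteration amplifies rounding errors by $O(b/a)$ in the same norm. The probe updates do not amplify them, because $\|B_k\|\le1$. With probability at least $0.99$, all transmitted numbers are at most $e^{O(\ell)}$ in magnitude. So $O(\ell)$ bits per coordinate suffice. \qed

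\subsection{Proofs of Lemmas~\ref{lem:cov} and~\ref{lem:len}}
\begin{proof}[Proof of Lemma~\ref{lem:cov}]
Given the route, every $y_t$ is standard Gaussian. Put $\bar A_t=\E A_{k_t}$ and $\bar B_t=I-\bar A_t$. By independence, $\E\,y_ty_s^\top=\bar B_t\cdots\bar B_{s+1}$ for $s\le t$. These are also the covariances of the Gaussian chain \eqref{eq:probe} run with the matrices $\bar B_t$. The inverse covariance of that chain is the quadratic form
\[
Q(x)=\|x_0\|^2+\sum_{t=1}^\Delta\|(I-\bar B_t^2)^{-1/2}(x_t-\bar B_tx_{t-1})\|^2 .
\]
Therefore, for every vector $c$,
\[
\E\ip{c,z}^2=\max_x\Big(2\sum_{t=1}^\Delta\ip{c,x_t}-Q(x)\Big).
\]
On a constant path $x_t=x_0$,
\[
Q(x)\le x_0^\top\Big(I+\sum_t\bar A_t\Big)x_0\le4\Delta\,x_0^\top Ax_0 .
\]
This gives $\E\ip{c,z}^2\ge\frac\Delta4c^\top A^{-1}c$.

For the upper bound, minimizing over $s$ shows that, for scalars $s,y$ and $0\le b<1$,
\[
\frac{(y-bs)^2}{1-b^2}+\frac{s^2}2\ge\frac{y^2}{1+b^2}\ge\frac{y^2}2+\frac{(1-b)y^2}2 .
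\]
Apply this in an eigenbasis of each $\bar B_t$ and telescope. We get $Q(x)\ge\frac12\sum_{t\ge1}x_t^\top\bar A_tx_t\ge\frac14\sum_{t\ge1}x_t^\top Ax_t$. Hence $\E\ip{c,z}^2\le4\Delta\,c^\top A^{-1}c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:len}]
The vectors $\zeta_t=A^{-1/2}(y_t-By_{t-1})$ are martingale differences, and
\[
u=\Delta^{-1/2}\sum_{t=1}^\Delta\zeta_t+(\Delta A)^{-1/2}B(y_0-y_\Delta).
\]
The squared length of a centered Gaussian vector has $L^p$ norm at most $2p$ times the trace of its covariance. Since $\Delta A\succeq I/2$, the squared length of the last term has $L^p$ norm $O(pd)$.

Given the route, $y_t-By_{t-1}$ is a centered Gaussian vector with covariance
\[
(A-A_{k_t})^2+I-B_{k_t}^2\preceq2A+4A_{k_t}.
\]
So the covariance of $\zeta_t$ has trace at most $\tau_t=2d+4\tr(A^{-1}A_{k_t})$. The $\tau_t$ are independent, have mean $6d$, and are at most $10d\Delta$. Thus $\E\exp(\sum_t\tau_t/(10d\Delta))\le3$, and $\sum_t\tau_t$ has $L^p$ norm $O(pd\Delta)$. By Minkowski's inequality given the route, $\sum_t\|\zeta_t\|^2$ has $L^p$ norm $O(p^2d\Delta)$.

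Burkholder's inequality for Hilbert spaces~\cite{burkholder} states that
\[
\E\Big\|\sum_t\zeta_t\Big\|^{2p}\le(2p-1)^{2p}\,\E\Big(\sum_t\|\zeta_t\|^2\Big)^p .
\]
Combining these bounds proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
In this subsection, $B$ is the upload length, $T=\lfloor\sqrt{\kappa/6}\rfloor$ and $n=\lfloor d/T\rfloor$. The hypotheses give $n\ge100\,T\sqrt B$, and the number of rounds satisfies $R\le T/16$.

Let $W_2$ be the Wasserstein distance. With the Frobenius metric, $SO(n)$ has Ricci curvature $(n-2)/4$~\cite{meckes}. By~\cite{ov}, every probability measure $\nu$ on $SO(n)$ therefore satisfies
\begin{equation}\label{eq:t2}
W_2^2(\nu,\mathrm{Haar})\le\frac8{n-2}\,\mathrm{KL}(\nu\,\|\,\mathrm{Haar}).
\end{equation}

\emph{The instance.} Write $w=(x_1,\dots,x_T)$ with $x_t\in\mathbb R^n$. If any coordinates are left over, add half their squared norm to every loss. Let $U_1,\dots,U_T$ be independent Haar matrices in $SO(n)$, and fix $x_0=e_1/\sqrt T$. Define
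\[
F_k(w)=\frac14\sum_{t\equiv k\ (\mathrm{mod}\ 2)}\|x_t-U_tx_{t-1}\|^2 .
\]
The terms of one client involve disjoint blocks, so $F_k$ is $1$-smooth. Also $\|\nabla F_k(0)\|\le1$. Each parity contains at least a third of the clients, so $\chi=3$ is valid.

The linear part of the map $w\mapsto(x_t-U_tx_{t-1})_t$ is $I-S$, where $\|S\|\le1$ and $S^T=0$ (the $T$-th power). Its inverse has norm at most $T$. Hence $\nabla^2F\succeq I/(6T^2)\succeq I/\kappa$. The minimizer is the unit vector
\[
w^\star=T^{-1/2}(p_1,\dots,p_T),\qquad p_t=U_t\cdots U_1e_1 .
\]

\emph{Two parties.} It suffices to bound the success probability on this random instance after fixing all randomness of the protocol. Let Alice simulate the odd clients and Bob the even clients. In each round they announce their partial sums, which lets both simulate the server. The transcript has at most $2RB$ bits. If the server reads all uploads, they announce those instead, and the proof applies with $KB$ in place of $B$.

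Let $\Pi_r$ be the transcript of the first $\min(r,R)$ rounds, and let $\mathcal G_t=(\Pi_{t-1},U_1,\dots,U_{t-1})$. Given $\mathcal G_t$, the inputs of Alice and Bob are independent. Indeed, each revealed item is a function of one party's input and of earlier items. The mutual informations $I_t=I(U_t;\mathcal G_t)$ satisfy
\begin{equation}\label{eq:info}
\sum_tI_t\le\sum_tI(U_t;\Pi_R\mid U_1,\dots,U_{t-1})\le2RB .
\end{equation}

\emph{Later blocks stay nearly uniform.} Let $\sigma$ be the uniform measure on the unit sphere of $\mathbb R^n$, and put
\[
\delta_t^2=\E\,W_2^2\big(\mathrm{Law}(p_t\mid\mathcal G_t),\sigma\big).
\]
Then $\delta_1=0$. We claim that
\begin{equation}\label{eq:delta}
\delta_{t+1}\le\delta_t+\sqrt{\frac{8I_{t+1}}{n(n-2)}} .
\end{equation}

Say that Alice holds $U_t$ and Bob holds $U_{t+1}$. Let $\mathcal H$ consist of $\mathcal G_t$ and Bob's message in round $t$, if there is one. By conditional independence, $p_t$ has the same law given $\mathcal H$ as given $\mathcal G_t$. For the same reason, the law $\nu$ of $U_{t+1}$ given $\mathcal H$ is also its law given $\mathcal G_{t+1}$.

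For a unit vector $y$, let $\psi(y)$ be the $W_2$ distance from $\sigma$ to the law of $Uy$ with $U\sim\nu$. The function $\psi$ is $1$-Lipschitz and determined by $\mathcal H$, and $\delta_{t+1}^2=\E\,\psi(p_t)^2$. Given $\mathcal H$, couple $p_t$ optimally with a vector $y\sim\sigma$. Minkowski's inequality gives
\[
\delta_{t+1}\le\delta_t+(\E\,\psi(y)^2)^{1/2}.
\]
Next, given $\mathcal H$, couple $U\sim\nu$ optimally with a Haar matrix $U'$, independently of $y$. For each fixed $y$, the vector $U'y$ has law $\sigma$. So
\[
\E\,\psi(y)^2\le\E\|(U-U')y\|^2=\tfrac1n\,\E\|U-U'\|_F^2 .
\]
Since $\E\,\mathrm{KL}(\nu\,\|\,\mathrm{Haar})=I_{t+1}$, inequality \eqref{eq:t2} proves \eqref{eq:delta}. By \eqref{eq:info} and Cauchy--Schwarz, for all $t$,
\[
\delta_t^2\le\frac{16\,TRB}{n(n-2)}\le\frac{2T^2B}{n^2}\le2\cdot10^{-4}.
\]

\emph{The output.} Projecting the output $\hat w=(\hat x_1,\dots,\hat x_T)$ onto the unit ball does not increase its error, so assume $\|\hat w\|\le1$. A $\frac12$-solution satisfies $\ip{\hat w,w^\star}\ge\frac12$. The first $R$ blocks contribute at most $\sqrt{R/T}\le\frac14$ to this inner product.

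For $t>R$, the block $\hat x_t$ is determined by $\mathcal G_t$. Comparing $p_t$ with a uniform vector gives
\[
\E|\ip{\hat x_t,p_t}|\le(\E\|\hat x_t\|^2)^{1/2}\,(n^{-1/2}+\delta_t).
\]
By Cauchy--Schwarz, the contribution of these blocks has expected absolute value at most $n^{-1/2}+\max_t\delta_t\le0.115$. By Markov's inequality, it reaches $\frac14$ with probability at most $0.46$. Hence the original protocol succeeds with probability at most $\frac12$ on some instance. \qed

\end{document}
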